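# TGV-based JPEG decompression of piecewise smooth images: Instance optimality under a margin condition and error rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of JPEG decompression with Total Generalized Variation (TGV) regularization is analyzed in function space, for piecewise smooth grayscale images and undithered quantization. Under a margin condition, the model is instance optimal for every order $k\ge2$. That is, outside a logarithmically thin strip around the edges, its error is bounded in every $L^p$ by a multiple of the distance from the original to a second image that is smooth off the edges and satisfies the same constraints. The margin condition holds for coarse quantization. It also holds whenever the intervals for the non-constant cosine coefficients are widened by an arbitrarily small fixed factor.

Let $h$ be the block size and $q$ the quantization step. For piecewise $C^2$ images with non-degenerate Hessian, second order TGV then has mean squared error $O(q(q+h)^2\log(1/q))$. No decoder has a better order for $h^{2-\beta}\le q\lesssim h$, $\beta>0$. For small $q\ge Ch^2$, standard decompression has mean squared error of order $q^2$. So does total variation decompression if $q$ exceeds a multiple of $h$ and some level line is curved.

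**Mathematical subject classification:** 94A08, 49N60, 41A25, 11H06

**Keywords:** JPEG decompression, Total Generalized Variation, Consistent reconstruction, Optimal recovery, Geometry of numbers.

## 1 Introduction

This work determines the accuracy of variational JPEG decompression. The method in question is due to Bredies and Holler [6] and consists in solving

$$\min_u\ \mathrm{TGV}_\alpha^k(u)+\mathcal I_{U_D}(u),$$

where $U_D$ is the set of images whose block cosine coefficients lie in the quantization intervals of a given file. Existence and optimality conditions are established in [6], and the experiments in [7] show that compression artifacts are strongly reduced. These works leave open how close a solution is to the original, whether another decoder could do better, and whether passing from total variation (TV) to TGV changes the order of the error.

We answer these questions for piecewise smooth images. The weights $\alpha$ are fixed in pixel units while the resolution grows. We write $h$ for the side of a block relative to the image and $q$ for the quantization step of the block means. With the standard luminance table and $1024\times1024$ pixels, both equal $1/128$. The results are as follows.

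1. **Instance optimality** (Theorem 3.1, Corollary 4.1). Let $k\ge2$ and assume that the non-constant coefficients of the smooth blocks keep a margin from the ends of their intervals. Then the original $f$ has a twin $f+g\in U_D$, where $g$ has bounded $k$th derivatives up to a singularity of amplitude $q$ at the edges. Outside a strip of logarithmically many blocks around the edges, the error of every solution is at most $C\|g\|_p$, for all $p$ at once. No decoder that only sees $U_D$ can distinguish the twins. The margin is present if $q\ge C_1h$, and for all $q$ if the intervals of the non-constant coefficients are slightly widened.

2. **Rates** (Theorems 4.1–4.3). Let $f$ be piecewise $C^2$ with non-degenerate Hessian. With a margin, the mean squared error for $k=2$ is $O(q(q+h)^2\log(1/q))$. This is optimal among all decoders for $h^{2-\beta}\le q\le C_1h$, logarithm included. For larger $q$ it is optimal up to the logarithm if $f$ has a critical point. Without a margin and for $Ch^2\le q\le C_1h$, the mean absolute error is $O(hq^{1/2}\log(1/h))$, which is again optimal up to the logarithm.

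3. **TV gains nothing** (Theorem 4.4). For such images, small $q\ge C_1h$ and one curved level line, every TV solution has mean squared error of order $q^2$, as standard decompression does.

At $q=C_1h$, the unmodified model of [6] thus attains the optimal order $h^3\log(1/h)$, while TV and standard decompression stay at $h^2$. All statements are local results for a fixed image, with constants that depend on it as specified below.

Consistent JPEG decompression with TV goes back to [19, 2, 4], and interval-constrained removal of false contours is studied experimentally in [14]. That consistency can beat linear decoding is known for oversampled band-limited signals [16] and for finite-dimensional models with bounded random noise [15]. Error bounds for TV under Gaussian noise are given in [1] for coefficient constraints and elementwise in [18]. At $q=h$, our mean absolute error has the exponent that Bárány and Larman [3] found for the integer hull of a three-dimensional ball. We know of no earlier error rate for variational JPEG decompression.

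Measuring a decoder against indistinguishable pairs is classical [12], and a local version appears in [9]. The proofs use norming sets as in [13], hole filling [17], a minimal radius in the spirit of [10], and Khinchin's flatness theorem [11]. The main difficulty is localization. The bound $\mathrm{TGV}(u)\le\mathrm{TGV}(f)$ is dominated by the edges and does not prevent the error from concentrating. We replace it by a Caccioppoli inequality that respects the constraints.

Section 2 collects the tools, Section 3 proves instance optimality for a general block model, and Section 4 treats JPEG files.

## 2 Functional-analytic background

Throughout, $k\ge2$, $\alpha\in(0,\infty)^k$, $K=16k^2$ and $\Omega=(0,n)^2$ with an integer $n\ge K$. Distances refer to the maximum norm, and $\mathcal P_{k-1}$ denotes the polynomials of degree less than $k$. In this section, constants depend only on $k$ and $\alpha$.

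### 2.1 The total generalized variation functional

For open $O\subset\Omega$, the functional of [8] is

$$\mathrm{TGV}(V;O)=\sup\Big\{\int_O V\operatorname{div}^k\xi \;\Big|\; \xi\in C_c^k(O,\mathrm{Sym}^k(\mathbb R^2)),\ \|\operatorname{div}^l\xi\|_\infty\le\alpha_l,\ 0\le l<k\Big\}.$$

It is a seminorm, bounded by $\alpha_{k-1}\mathrm{TV}(V;O)$ and by $\alpha_0\int_O|\nabla^kV|$. We use two results of [5]; see also [6, Propositions 2.8 and 2.9].

**Proposition 2.1.**

1. *If $O$ is a rectangle and $V\in\mathrm{BV}(O)$, there is $P\in\mathcal P_{k-1}$ with $\|V-P\|_{\mathrm{BV}(O)}\le C_O\mathrm{TGV}(V;O)$.*
2. *For $V\in\mathrm{BV}(\Omega)$ there are symmetric tensor fields $v_0=V,v_1,\dots,v_k=0$ such that the measure $\mu_V=\sum_{l=1}^k\alpha_{k-l}|\mathcal Ev_{l-1}-v_l|$ has total mass $\mathrm{TGV}(V;\Omega)$. Here $\mathcal E$ is the symmetrized derivative.*

Integrating by parts $k$ times gives, for every $\xi\in C^k_c(\Omega,\mathrm{Sym}^k(\mathbb R^2))$,

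$$\Big|\int_\Omega V\operatorname{div}^k\xi\Big|\le\int_\Omega\max_{l<k}\frac{|\operatorname{div}^l\xi|}{\alpha_l}\,d\mu_V.\tag{1}$$

In particular, $\mathrm{TGV}(V;O)\le\mu_V(O)$.

### 2.2 Blocks and block means

For $i\in I=\{0,\dots,n-1\}^2$ let $B_i=(i+[0,1)^2)\cap\Omega$, with center $x_i$, and let $\bar V_i=\int_{B_i}V$. We identify a set of indices with the union of its blocks, or with the interior of this union where an open set is needed. An *$s$-square* consists of $s\times s$ blocks. We put

$$Q(i,t)=\{j\in I: |j-i|\le t\},\qquad N_j=Q(j,k),\qquad e_j(V)=\mathrm{TGV}(V;N_j).$$

For a sequence $y$, sums of differences $\Delta^\gamma y$ over a set $Q$ extend over the stencils contained in $Q$. We abbreviate $|\Delta^ky|(Q)=\sum_{|\gamma|=k}\sum_Q|\Delta^\gamma y|$.

**Lemma 2.1.** *Let $V,\tilde V\in\mathrm{BV}(\Omega)$ agree outside $Q(i,t)$, and let $\mathrm{TGV}(V;\Omega)\le\mathrm{TGV}(\tilde V;\Omega)$. Then*

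$$\mu_V(Q(i,t))\le C\sum_{j\in Q(i,t+1)}e_j(\tilde V)+C\mu_V\big(Q(i,t+2)\setminus Q(i,t)\big).$$

*Proof.* Take a smooth partition of unity $(\zeta_j)_{j\in I}$ on $\Omega$ with uniformly bounded derivatives and $\operatorname{supp}\zeta_j\subset\{|x-x_j|<3/4\}$. Set $\zeta=\sum_{j\in Q(i,t+1)}\zeta_j$, and let $\xi$ be admissible in the definition of TGV. By the Leibniz rule, the divergences of $\zeta_j\xi$ and $(1-\zeta)\xi$ of order less than $k$ are bounded by $C$. The field $(1-\zeta)\xi$ vanishes near $Q(i,t)$ and equals $\xi$ near $\Omega\setminus Q(i,t+2)$. Hence, by (1),

$$\int\tilde V\operatorname{div}^k\xi\le C\sum_{j\in Q(i,t+1)}e_j(\tilde V)+\mu_V(\Omega\setminus Q(i,t+2))+C\mu_V\big(Q(i,t+2)\setminus Q(i,t)\big).$$

The supremum of the left side over $\xi$ is at least $\mu_V(\Omega)$. □

A polynomial in $\mathcal P_{k-1}$ is determined by its means on $k\times k$ blocks. We can therefore choose linear maps $S_j$ from sequences on $N_j$ to $\mathcal P_{k-1}$ such that $S_j\bar P=P$ for $P\in\mathcal P_{k-1}$ and $S_jy$ has mean $y_j$ on $B_j$. Up to translation, finitely many such maps suffice. Let $Sy$ be the function that equals $S_jy$ on $B_j$.

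**Lemma 2.2.** *For $V\in\mathrm{BV}(\Omega)$ and any sequence $y$,*

1. $\|V-S_j\bar V\|_{\mathrm{BV}(B_j)}+|\Delta^k\bar V|(N_j)\le Ce_j(V)$,
2. $e_j(Sy)\le C|\Delta^ky|(Q(j,2k))$,
3. $e_j(V)\le C\sum_{j'\in N_j}\|V\|_{\mathrm{BV}(B_{j'})}$.

*Proof.* The left side of the first claim does not change if a polynomial in $\mathcal P_{k-1}$ is subtracted from $V$, and it is bounded by $C\|V\|_{\mathrm{BV}(N_j)}$. So Proposition 2.1 applies.

Both sides of the second claim are seminorms on a space of bounded dimension. If the right one vanishes, then $y=\bar P$ on $Q(j,2k)$ for some $P\in\mathcal P_{k-1}$, and $Sy=P$ on $N_j$.

The third claim follows from the trace theorem in BV. □

Since $\mathrm{BV}(B_j)\hookrightarrow L^2(B_j)$, the first claim yields

$$\|V\|_{L^2(B_j)}\le C\Big(\max_{N_j}|\bar V|+e_j(V)\Big).\tag{2}$$

**Lemma 2.3.** *Let $y$ be a sequence on an $\ell$-square $Q$, $\ell\ge K$, and $E=|\Delta^ky|(Q)$. There is $P\in\mathcal P_{k-1}$, viewed as a function of the index, such that*

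$$\sum_Q|\Delta^\gamma(y-P)|\le C\ell^{k-|\gamma|}E\quad(|\gamma|\le k),\qquad\max_Q|y-P|\le C\ell^{k-2}E.$$

*Proof.* Choose $P$ such that $\Delta^\gamma(y-P)$ has mean zero for all $|\gamma|<k$; this is a triangular linear system. Repeated use of the discrete Poincaré inequality $\sum|z-\operatorname{mean}z|\le\ell\sum(|\Delta_1z|+|\Delta_2z|)$ gives the first bound. Applying the one-dimensional inequality $\max|z|\le\ell^{-1}\sum|z|+\sum|\Delta z|$ in both variables gives

$$\max|z|\le\ell^{-2}\sum|z|+\ell^{-1}\sum(|\Delta_1z|+|\Delta_2z|)+\sum|\Delta_1\Delta_2z|.$$

As $k\ge2$, the second bound follows from the first. □

## 3 The general reconstruction model

In this section, lengths are measured in blocks and gray values in quantization steps. The original image is called $F$.

### 3.1 Problem statement

We consider

$$\min_{U\in L^2(\Omega)}\mathrm{TGV}(U;\Omega)+\mathcal I_{U_D}(U)\tag{3}$$

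under the assumptions

$$\text{(A)}\ \begin{cases}
J_i\text{ is a closed interval of length }1,\\
\mathcal K_i\text{ is a closed convex set of functions in }L^2(B_i)\text{ with mean zero},\\
U_D=\{V\in L^2(\Omega)\mid \bar V_i\in J_i,\ (V-\bar V_i)|_{B_i}\in\mathcal K_i\text{ for all }i\in I\},\\
F\in U_D\cap\mathrm{BV}(\Omega),\\
\sigma:\overline\Omega\to[0,n]\text{ is 1-Lipschitz},\\
F\text{ is }C^k\text{ on }\{\sigma>0\},\text{ and }|\nabla^kF|\le\sigma^{-k}\text{ there}.
\end{cases}$$

Thus $F$ stays within about one quantization step of a polynomial over the length $\sigma(x)$. The function $\sigma$ is not known to the decoder. We call $Z=\{\sigma<2\}$ the *rough set*. The margin condition reads as follows.

**(M)** *There is $m>0$ such that, for every block not meeting $Z$, the set $\mathcal K_i$ contains all functions with mean zero at $L^2$ distance at most $m$ from $(F-\bar F_i)|_{B_i}$.*

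Solutions of (3) exist by the direct method, since TGV and the block means control the BV norm. Fix any solution $U$ and write

$$W=U-F,\qquad w=\bar W,\qquad\mu=\mu_U.$$

Then $|w_j|\le1$ and

$$e_j(W)\le\mu(N_j)+C\sup_{N_j}|\nabla^kF|\tag{4}$$

whenever $N_j$ does not meet $Z$. Constants now depend on $k$, $\alpha$ and, where (M) is assumed, on $m$.

The information that the constraints carry on a square $Q$ is measured by

$$\operatorname{gap}(Q)=\max\Big\{\min_{j\in Q}(\max J_j-\bar F_j),\ \min_{j\in Q}(\bar F_j-\min J_j)\Big\}\le1.$$

Every square contains an index with $w_j\le\operatorname{gap}(Q)$ and an index with $w_j\ge-\operatorname{gap}(Q)$. A single block has gap at least $1/2$.

### 3.2 A Caccioppoli inequality

**Lemma 3.1.** *Let $\ell=Ks$, and let $Q$ be an $\ell$-square whose $K^2$ tiles of side $s$ have gap at most $\delta$. With $E=|\Delta^kw|(Q)$ and $|\gamma|\le k$,*

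$$\max_Q|w|\le C(\delta+\ell^{k-2}E),\qquad\ell^{|\gamma|-k}\sum_Q|\Delta^\gamma w|\le C(\delta\ell^{2-k}+E).$$

*Proof.* Take $P$ from Lemma 2.3 and put $\delta'=\delta+\max_Q|w-P|$. Let $\|P\|$ be the supremum of $|P|$ on the convex hull of the indices in $Q$. Each tile contains a point with $P\le\delta'$ and a point with $P\ge-\delta'$. By Markov's inequality, $P$ varies by at most $4s(k-1)^2\|P\|/(\ell-1)\le\|P\|/2$ over a distance $s$. Hence $\|P\|\le2\delta'$. Also $|\Delta^\gamma P|\le C\ell^{-|\gamma|}\|P\|$, and Lemma 2.3 gives both claims. □

**Proposition 3.1.** *Assume (A). Let $\ell=Ks\le n$ with $s\in\mathbb N$, and let $Q=Q(i,t)$, $Q^+=Q(i,t+8\ell)$. Suppose that $Q^+$ does not meet $Z$, that $|\nabla^kF|\le\kappa$ on $Q^+$, and that all $s$-squares in $Q^+$ have gap at most $\delta$. If $s=1$ or (M) holds, then*

$$\mu(Q)\le\theta\,\mu(Q^+)+\kappa|Q^+|+\delta\ell^{-k}|Q^+\setminus Q|\tag{5}$$

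*with a constant $\theta<1$.*

*Proof.* We first construct a competitor. Choose a smooth $\zeta:\mathbb R^2\to[0,1]$ with $\zeta=1$ for $|x-i|\le t+4\ell$, $\zeta=0$ for $|x-i|\ge t+5\ell$, and $|\nabla^l\zeta|\le C\ell^{-l}$ for $l\le k$. Put $\eta_j=\zeta(j)^k$, $y=(1-\eta)w$ and

$$c_j=S_jy-(1-\eta_j)S_jw=S_j\big((\eta_j-\eta)w\big).$$

The polynomial $c_j$ has mean zero on $B_j$, and

$$\|c_j\|_{L^2(B_j)}\le C\ell^{-1}\big(\zeta(j)+\ell^{-1}\big)^{k-1}\max_{N_j}|w|.\tag{6}$$

Call $j$ *bad* if $\|c_j\|_{L^2(B_j)}>m\eta_j$, where we take $m=0$ if (M) is not assumed. On $B_j$, define $V=(1-\eta_j)W$ if $j$ is bad and $V=(1-\eta_j)W+c_j$ otherwise.

Then $F+V\in U_D$. Indeed, on $B_j$ this function is a convex combination of $U$ and either $F$ or $F+c_j/\eta_j$, and the latter satisfies the constraints by (M). If $\eta_j=0$, it simply equals $U$. Moreover, $F+V=U$ outside $Q(i,t')$ with $t'=t+5\ell+k$.

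For bad $j$ we claim

$$\|c_j\|_{L^2(B_j)}\le C\ell^{-k}\max_{N_j}|w|.\tag{7}$$

If $s=1$, then $\ell$ is a constant and this follows from (6). Under (M), the bounds (6) and $|w|\le1$ give $m\zeta(j)^k\le C\ell^{-1}(\zeta(j)+\ell^{-1})^{k-1}$. This forces $\zeta(j)\le C/\ell$, and (6) again yields (7).

Next we estimate the energy of the competitor. On $B_j$,

$$V=Sy+(1-\eta_j)(W-S_jw)-c_j\mathbf 1_{\{j\text{ bad}\}}.$$

Let $A=Q(i,t+6\ell)\setminus Q(i,t+3\ell)$. Since $y=0$ and $\eta=1$ on $Q(i,t+4\ell)$, Lemma 2.2 and (7) give

$$\sum_{j\in Q(i,t'+1)}e_j(V)\le C\Big(|\Delta^ky|(A)+\ell^{-k}\sum_A|w|+\sum_{j\in A}e_j(W)\Big).\tag{8}$$

Consider those $\ell$-squares $Q'$ that meet $A$ and whose lower left corners have coordinates in $\frac\ell2\mathbb Z\cup\{n-\ell\}$. They have bounded overlap, lie in $Q(i,t+7\ell)\setminus Q(i,t+2\ell)$, and together contain every stencil in $A$. By the discrete Leibniz rule, Lemma 3.1 and Lemma 2.2,

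$$|\Delta^ky|(Q')+\ell^{-k}\sum_{Q'}|w|\le C\sum_{|\gamma|\le k}\ell^{|\gamma|-k}\sum_{Q'}|\Delta^\gamma w|\le C\Big(\delta\ell^{-k}|Q'|+\sum_{j\in Q'}e_j(W)\Big).$$

We sum over $Q'$, insert the result in (8), and use (4) and $e_j(F)\le C\kappa$. Lemma 2.1, applied to $U$ and $F+V$ with $t'$ in place of $t$, then yields

$$\mu(Q)\le C\big(\mu(Q^+\setminus Q)+\kappa|Q^+|+\delta\ell^{-k}|Q^+\setminus Q|\big).$$

Adding $C\mu(Q)$ to both sides proves (5) with $\theta=C/(C+1)$. □

### 3.3 A local error estimate

Let $L=C_0\log(2+\mathrm{TGV}(F;\Omega))$ with a sufficiently large constant $C_0$. The *regular* blocks are

$$I_{\rm reg}=\{i\in I\mid\operatorname{dist}(x_i,Z)\ge L\}.$$

We first show that the edges do not influence the energy on these blocks.

**Lemma 3.2.** *Assume (A). If $\operatorname{dist}(x_j,Z)\ge L/3$, then $\mu(B_j)\le C$. Consequently, $\|W\|_{L^2(B_i)}\le C$ for $i\in I_{\rm reg}$.*

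*Proof.* Apply (5) with $s=\delta=\kappa=1$ around $j$, for $t=0,8K,16K,\dots$. This can be done $N=\lfloor(L/3-1)/(8K)\rfloor$ times. Since $\mu(\Omega)\le\mathrm{TGV}(F;\Omega)$,

$$\mu(B_j)\le C\sum_{a\ge0}\theta^a(a+1)^2+\theta^N\,\mathrm{TGV}(F;\Omega)\le C$$

if $C_0$ is large. The second claim follows from (2) and (4). □

**Lemma 3.3.** *Assume (A) and (M). For $i\in I_{\rm reg}$ and $\sigma_i=\sigma(x_i)$, we have $\mu(Q(i,\sigma_i/4))\le C\sigma_i^{2-k}$.*

*Proof.* We have $\operatorname{dist}(x_i,Z)\ge\max\{L,\sigma_i-2\}$. So all block centers in $Q(i,\sigma_i/2)$ have distance at least $L/3$ from $Z$, and Lemma 3.2 gives $\mu(Q(i,\sigma_i/2))\le C\sigma_i^2$. On this set $|\nabla^kF|\le(4/\sigma_i)^k$.

Fix $\tau<1$ with $\theta\tau^{-k}<1$. Put $\ell_a=K\lceil c\sigma_i\tau^a\rceil$ for $0\le a<N=\lfloor c\sigma_i\rfloor$, where $c$ is so small that $\sum_a8\ell_a\le\sigma_i/4$. Starting from $t=\sigma_i/4$, apply (5) successively with $\ell=\ell_a$ and $\delta=1$. This gives

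$$\mu(Q(i,\sigma_i/4))\le C\sigma_i^{2-k}\sum_{a}\theta^a\tau^{-ak}+C\theta^N\sigma_i^2\le C\sigma_i^{2-k}.\qquad\square$$

For an $s$-square $Q$ put $s_Q=s$, $\sigma_Q=\max_{\overline Q}\sigma$ and $\delta_Q=(s_Q/\sigma_Q)^k$. We call $Q$ *loose* if $s_Q$ is a power of two and

$$\overline Q\cap Z=\emptyset,\qquad\sigma_Q\ge2s_Q,\qquad\operatorname{gap}(Q)\ge2^{-k}\delta_Q.$$

On a loose square, the constraints are too weak to exclude a smooth bump of height proportional to $\delta_Q$. The next result says that such squares are the only source of error.

**Proposition 3.2.** *Assume (A) and (M). For every $i\in I_{\rm reg}$ there is a loose square $Q\subset Q(i,Cs_Q)$ with $\|W\|_{L^2(B_i)}\le C\delta_Q$.*

*Proof.* Fix an integer $\Lambda\ge2$ with $\theta^\Lambda\le2^{-k-1}$. Let $s^*$ be the largest power of two with $16K\Lambda s^*\le\sigma_i/4$. If there is none, then $\sigma_i\le C$, and $Q=B_i$ works by Lemma 3.2.

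For powers of two $s$, set

$$\Phi(s)=s^{k-2}\mu\big(Q(i,8K\Lambda s)\big),$$

and let $G(s)$ be the largest gap of an $s$-square in $Q(i,16K\Lambda s)$. For $s\le s^*$, we apply (5) $\Lambda$ times with $\ell=Ks$ and obtain

$$\Phi(s)\le2^{-k-1}\Phi(2s)+C\big((s/\sigma_i)^k+G(s)\big).\tag{9}$$

Lemma 3.3 gives $\Phi(2s^*)\le C\le C'(2s^*/\sigma_i)^k$.

Let $s_0\le s^*$ be the largest power of two with $G(s_0)>(s_0/\sigma_i)^k$. It exists because $G(1)\ge1/2$. Let $Q$ be a square that attains $G(s_0)$. Since $\sigma_i/2\le\sigma_Q\le2\sigma_i$, this square is loose, and $\delta_Q$ is comparable to $(s_0/\sigma_i)^k$.

If $s_0=s^*$, then $\delta_Q\ge c$ and Lemma 3.2 finishes the proof. Otherwise, downward induction in (9) shows, for $s=2s_0$,

$$\Phi(s)+G(s)\le C(s/\sigma_i)^k.$$

Apply Lemma 3.1 on a $Ks$-square containing $N_i$, and bound $E$ by Lemma 2.2 and (4). This yields

$$\max_{N_i}|w|+e_i(W)\le C\big(G(s)+\Phi(s)+(s/\sigma_i)^k\big)\le C\delta_Q.$$

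The claim follows from (2). □

### 3.4 Instance optimality

**Theorem 3.1.** *Assume (A) and (M). There is $g\in C_c^\infty(\Omega)$, vanishing on $Z$, with*

$$F+g\in U_D,\qquad|\nabla^kg|\le\sigma^{-k},$$

*such that every solution $U$ of (3) satisfies, for all $1\le p\le\infty$,*

$$\Big\|\big(\|U-F\|_{L^2(B_i)}\big)_{i\in I_{\rm reg}}\Big\|_{\ell^p}\le C\|\bar g\|_{\ell^p}.$$

*The constant $C$ depends only on $k$, $\alpha$ and $m$.*

*Proof.* Go through the loose squares in order of decreasing side, and select each one that is disjoint from those already selected. Call the resulting family $\mathcal Q$; it does not depend on $U$.

Every loose square $Q$ meets some $Q'\in\mathcal Q$ with $s_{Q'}\ge s_Q$. Then $\sigma_Q\ge\sigma_{Q'}-s_{Q'}\ge\sigma_{Q'}/2$, so $\delta_Q\le2^k\delta_{Q'}$. By Proposition 3.2, each regular block lies within distance $Cs_{Q'}$ of some $Q'\in\mathcal Q$ with $\|W\|_{L^2(B_i)}\le C\delta_{Q'}$. Hence

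$$\sum_{i\in I_{\rm reg}}\|W\|^p_{L^2(B_i)}\le C^p\sum_{Q\in\mathcal Q}s_Q^2\,\delta_Q^p,\tag{10}$$

with the obvious modification for $p=\infty$.

Fix a non-zero $\varphi\in C_c^\infty((-\frac12,\frac12)^2)$ with $0\le\varphi\le1$. With $x_Q$ the center of $Q$, put

$$g(x)=c\sum_{Q\in\mathcal Q}\pm\,\delta_Q\,\varphi\Big(\frac{x-x_Q}{s_Q}\Big).$$

The sign is positive if the first term in the definition of $\operatorname{gap}(Q)$ is the larger one, and negative otherwise. For small $c$ we have, on $Q$,

$$|g|\le\tfrac12\min\{\operatorname{gap}(Q),m\},\qquad|\nabla^kg|\le\sigma_Q^{-k}\le\sigma^{-k}.$$

Thus $F+g\in U_D$. The average of $|\bar g|$ over $Q$ is $c\|\varphi\|_1\delta_Q$. By Jensen's inequality, the right side of (10) is therefore at most $C^p\|\bar g\|_{\ell^p}^p$. □

**Remark 3.1.** A decoder that only sees $U_D$ returns the same image for $F$ and $F+g$. On one of them, its error in the block means alone is at least $\frac12\|\bar g\|_{\ell^p}$. The theorem holds for every admissible $\sigma$, so the same solution $U$ is optimal for all smoothness profiles simultaneously. No randomness or non-degeneracy is needed.

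## 4 Application to JPEG decompression

We now turn the gaps into explicit rates. They depend on how well the gradient of the image is approximated by rational vectors.

### 4.1 Continuous modeling

Let $\Gamma\subset[0,1]^2$ contain the boundary of the square and be a finite union of Lipschitz graphs over compact intervals of the coordinate axes. We call $f$ *piecewise $C^k$* if $(0,1)^2\setminus\Gamma$ is a finite disjoint union of open sets $\Omega_l$ on which $f=f_l$ with $f_l\in C^k(\mathbb R^2)$. A piecewise $C^2$ image is *non-degenerate* if $\det\nabla^2f_l\ne0$ on $\overline{\Omega_l}$ for all $l$.

Put $h=1/n$, let $0<q\le1/2$, and set $F(x)=f(hx)/q$. Let $a_0=1,a_1,\dots,a_{63}$ be the orthonormal cosine functions on a block. The *file* of $f$ consists of the block coefficients $(F,a_\nu)$, rounded to the nearest multiples of fixed steps $\omega_\nu>0$ with $\omega_0=1$.

The set $U_D$ restricts these 64 coefficients to their quantization intervals and leaves all others free. This is the model of [6, Section 4.2 and Remark 4.3] for one channel; rescaling the blocks to unit size only changes $\alpha$. We also allow the intervals with $\nu\ne0$ to be widened by $\varepsilon\omega_\nu$ at both ends. The *exact model* is the case $\varepsilon=0$.

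A solution $U$ of (3) defines the decompressed image $u(y)=qU(y/h)$. Errors are measured at the resolution of the file, that is, after the blockwise orthogonal projection $\Pi$ onto the span of the $a_\nu$. Thus $\|\Pi(u-f)\|_2^2$ and $\|\Pi(u-f)\|_1$, taken on $(0,1)^2$, are the mean squared and the mean absolute error. Consistency alone gives

$$\|\Pi W\|_{L^2(B_i)}\le C\quad\text{for all }i.\tag{11}$$

From now on, constants may depend on $f$, $k$, $\alpha$, $(\omega_\nu)_\nu$ and $\varepsilon$, but not on $h$ or $q$.

Let $M\ge1$ bound $|\nabla^kf|$ off $\Gamma$, and define

$$\kappa=Mh^k/q,\qquad\sigma_0=\kappa^{-1/k},\qquad\sigma=\min\{\operatorname{dist}(\cdot,n\Gamma),\sigma_0\}.$$

Then (A) holds. If $\sigma_0<2$, the error rates claimed below follow from (11), so we assume $\sigma_0\ge2$. Since $\mathrm{TGV}(F;\Omega)\le Cn/q$, we have $L\le C\log n$, and at most $Cn\log n$ blocks are not regular.

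Condition (M) is evident if $\varepsilon>0$. On blocks not meeting $n\Gamma$ we have $|(F,a_\nu)|\le Ch/q$ for $\nu\neq0$. So we can fix a large constant $C_1$ such that these coefficients are at most $\omega_\nu/4$ in modulus whenever $q\ge C_1h$. Hence (M) holds under the assumption

$$\varepsilon>0\quad\text{or}\quad q\ge C_1h.\tag{12}$$

For $\varepsilon>0$, clipping the coefficients of a solution to the exact intervals restores consistency with the file and does not increase the mean squared error.

The perturbation in Theorem 3.1 uses at most half of the available room, so it changes no rounded value when $\varepsilon=0$. Together with (11) we obtain the following.

**Corollary 4.1.** *Let $f$ be piecewise $C^k$, $k\ge2$, $\varepsilon=0$ and $q\ge C_1h$, with $\sigma_0\ge2$. There is a smooth $g$ with $|\nabla^kg|\le M+q\operatorname{dist}(\cdot,\Gamma)^{-k}$ such that $f$ and $f+g$ have the same file and every solution satisfies*

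$$\|\Pi(u-f)\|_p\le C\|\Pi g\|_p+Cq(h\log n)^{1/p},\qquad1\le p\le\infty.$$

### 4.2 Upper bounds

Let $k=2$ until Proposition 4.1. We use the flatness theorem [11]: if a convex body in $\mathbb R^3$ contains no integer point, then some non-zero linear form with integer coefficients varies on it by at most an absolute constant.

**Lemma 4.1.** *Let $Q$ be an $s$-square not meeting $n\Gamma$. Suppose that $\operatorname{gap}(Q)\ge\delta>0$ and $s^2|\nabla^2F|\le16\delta$ on $Q$. Then $Q$ is contained in*

$$R(s,\delta)=\{x\in\Omega\setminus n\Gamma\mid\operatorname{dist}(b\nabla F(x),\mathbb Z^2)\le C/s\text{ for some integer }1\le b\le C/\delta\}.$$

*Proof.* For bounded $s$ take $b=1$. Otherwise let $s'=\lfloor cs\rfloor$ with $c$ small. On an $s'$-square in $Q$, Taylor's formula shows that $\bar F_j$ differs by at most $\delta/4$ from an affine function of $j$ with slope $\xi=\nabla F(x_0)$, for some $x_0\in Q$.

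Modulo $1$, the numbers $\bar F_j$ avoid an open interval of length $\delta$. So, for a suitable $\beta$, the body

$$\{(x,t)\mid x\in[0,s'-1]^2,\ |t-\beta-\xi\cdot x|\le\delta/5\}$$

contains no integer point. The flatness theorem gives $(z,b)\in\mathbb Z^3\setminus\{0\}$ with

$$\tfrac25|b|\delta+(s'-1)|b\xi-z|\le C.$$

As $s'$ is large, $b\ne0$. Finally, $|\nabla F-\xi|\le C\delta/s$ on $Q$. □

**Lemma 4.2.** *Let $f$ be non-degenerate, $0<\delta\le1$, $s\ge1$ and $1\le D\le2n$. With $\Gamma_D$ the $D$-neighborhood of $n\Gamma$,*

$$\frac{|R(s,\delta)|}{n^2}\le\frac C{s^2}\Big(\frac1\delta+\frac{q^2}{h^2}\Big),\qquad\frac{|R(s,\delta)\cap\Gamma_D|}{n^2}\le\frac{CD}s\Big(\frac h\delta+q\log\frac2\delta\Big).$$

*Proof.* Cover each $\overline{\Omega_l}$ by finitely many balls on which $\nabla f_l$ is bi-Lipschitz, and work in one of them, rescaled by $n$. Fix $b$ and put $T=1/(\kappa b)$. The sets $\{|b\nabla F-z|\le C/s\}$, $z\in\mathbb Z^2$, have diameter at most $CT/s$. A ball of radius $r$ meets at most $C(1+r/T)^2$ of them. Their total area is thus at most $C(n+T)^2/s^2$.

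If $T\ge D$, then $\Gamma_D$ is covered by $C(1+n/T)$ balls of radius $T$, and each of the sets meets $\Gamma_D$ in area at most $CDT/s$. If $T<D$, cover $\Gamma_D$ by $Cn/D$ balls of radius $D$ instead. In both cases, the area inside $\Gamma_D$ is at most $CD(n+T)/s$.

Now sum over $b\le C/\delta$, using $T/n=q/(Mhb)$. □

**Theorem 4.1.** *Let $f$ be non-degenerate, $k=2$, and assume (12). Then every solution satisfies*

$$\|\Pi(u-f)\|_2^2\le C\,q\,(q+h)^2\log(1/q).$$

*Proof.* We estimate $n^{-2}\sum_{Q\in\mathcal Q}s_Q^2\delta_Q^2$, which controls the regular blocks by (10). On a loose square $\sigma\ge\sigma_Q/2$, so Lemma 4.1 applies with $\delta=\delta_Q/4$. The squares in $\mathcal Q$ are disjoint. Below, $s$ and $D$ run through powers of two.

The squares with $\sigma_Q=\sigma_0$ and side $s$ have $\delta_Q=\kappa s^2$. By Lemma 4.2 they contribute at most

$$C\sum_{s\le\sigma_0}\kappa^2s^2\Big(\frac1{\kappa s^2}+\frac{q^2}{h^2}\Big)\le C(\kappa\log\sigma_0+q).$$

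The squares with $\sigma_Q<\sigma_0$ and $D/2<\sigma_Q\le D$ lie in $\Gamma_D$, and $\delta_Q$ is comparable to $(s_Q/D)^2$. They contribute at most

$$C\sum_{s\le D}\Big(h\frac sD+q\frac{s^3}{D^3}\log\frac{2D}s\Big)\le C(h+q).$$

They also contribute at most $C|\Gamma_D|/n^2\le CDh$. We use this second bound for $D\le q/h$, with total $Cq$. As $\sigma_0\le q^{1/2}/h$, at most $C\log(1/q)$ values of $D$ remain.

By (11), the blocks that are not regular contribute at most $Ch\log n$. Altogether,

$$q^{-2}\|\Pi(u-f)\|_2^2\le C\big((h^2/q+h)\log n+(h+q)\log(1/q)\big).$$

If $h\ge q^2$, then $\log n\le2\log(1/q)$. If $h<q^2$, then $(h^2/q+h)\log n\le Ch^{1/2}\le Cq$. The claim follows in both cases. □

For fine quantization, the exact model need not have a margin. A weaker localization is still available.

**Theorem 4.2.** *Let $f$ be non-degenerate, $k=2$, $\varepsilon=0$ and $q\le C_1h$. Then every solution satisfies*

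$$\|\Pi(u-f)\|_1\le Chq^{1/2}\log n,\qquad\|\Pi(u-f)\|_2^2\le Chq^{3/2}\log n.$$

*Proof.* We only use the results of Section 3 that do not require (M). Suppose that $x_i$ has distance between $D$ and $2D$ from $n\Gamma$, where $D\ge CL$. Apply (5) with $s=\delta=1$ and $t=D/4$, absorb $\theta\mu(Q)$, and bound $\mu(Q^+\setminus Q)$ by Lemma 3.2. This gives

$$\mu(Q(i,D/4))\le C(D+\kappa D^2).$$

All such blocks are covered by $Cn/D$ of these sets. We sum over dyadic $D$ and use $\kappa\ge c/n$. By (4), the sum of $e_j(W)$ over all blocks at distance at least $CL$ from $n\Gamma$ is at most $C\kappa n^2\log n$.

Let $s=\lceil\kappa^{-1/4}\rceil$ and tile this region by $Ks$-squares. At most $Cn(s+L)$ blocks of $\Omega$ are left over or lie within distance $k$ of a left-over block, and for these we use (11). Lemmas 4.1 and 4.2 bound the tiles $Q'$ of side $s$:

$$\sum_{Q'}s^2\operatorname{gap}(Q')\le n^2\kappa s^2+\int_{\min\{\kappa s^2,1\}}^1|R(s,\delta)|\,d\delta\le Cn^2\kappa^{1/2}\log n.$$

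Lemma 3.1 and (2) now give

$$n^{-2}\sum_j\|\Pi W\|_{L^2(B_j)}\le C\Big(\kappa^{1/2}\log n+s^2\kappa\log n+\frac{s+L}n\Big)\le C\kappa^{1/2}\log n.$$

This proves the first bound. The second follows by (11). □

Higher orders give better bounds for smoother images. The next result needs no non-degeneracy, but averages over an affine change of illumination.

**Proposition 4.1.** *Let $f$ be piecewise $C^k$, $k\ge2$, $\varepsilon>0$ and $q\le h$. For $\vartheta\in[0,1]^3$ put $f_\vartheta(y)=f(y)+q\vartheta_0+(q/h)(\vartheta_1y_1+\vartheta_2y_2)$. Then $\|\Pi(u-f_\vartheta)\|_1$ is bounded, for all solutions $u$ belonging to $f_\vartheta$, by a function of $\vartheta$ whose mean is at most*

$$C\big((qh^2)^{k/(k+2)}+qh\log n\big).$$

*Proof.* For uniformly distributed $\vartheta$, the block means are uniform modulo $1$ and pairwise independent. By Chebyshev's inequality, a fixed $s$-square has gap at least $\delta$ with probability at most $2/(\delta s^2)$.

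A loose square $Q$ contains a square $Q'$ of the dyadic grid of side $\lceil s_Q/2\rceil$. For this square, $\delta_{Q'}$ is comparable to $\delta_Q$ and $\operatorname{gap}(Q')\ge c\delta_{Q'}$. Summing over all possible $Q'$, we bound the mean of $\sum_{\mathcal Q}s_Q^2\delta_Q$ by

$$C\int_{\Omega\setminus Z}\sum_{s\text{ dyadic}}\min\{(s/\sigma)^k,s^{-2}\}\le C\int_{\Omega\setminus Z}\sigma^{-2k/(k+2)}\le C\big(n^2\kappa^{2/(k+2)}+n\log n\big).$$

The claim follows from (10) and (11). □

### 4.3 Lower bounds for arbitrary decoders

The following bounds concern the actual file, without any widening.

**Theorem 4.3.** *Let $f$ be non-degenerate and $\beta>0$. There are constants $c,C>0$, also depending on $\beta$, with the following property. In each of the cases below there is $g\in C_c^\infty((0,1)^2\setminus\Gamma)$ with $|\nabla^2g|\le\beta$ such that $f$ and $f+g$ have the same file and the stated bound holds.*

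1. *If $Ch^2\le q\le C_1h$, then $\|\Pi g\|_2^2\ge c\,qh^2\log(q/h^2)$.*
2. *If $Ch^2\le q\le C_1h$, then $\|\Pi g\|_1\ge c\,hq^{1/2}$.*
3. *If $C_1h\le q\le c$ and $f$ has a critical point outside $\Gamma$, then $\|\Pi g\|_2^2\ge cq^3$.*

*Proof.* In all cases $\kappa$ and $q$ are as small as we wish. Fix a ball $O$, compactly contained in some $\Omega_l$, on a neighborhood of which $\nabla f$ is bi-Lipschitz. In case 3, center it at the critical point.

*Bumps at rational slopes.* Suppose that $\nabla F(x_0)=z/b$ with $x_0\in nO$, $z\in\mathbb Z^2$ and $1\le b\le\kappa^{-1/2}$. Put $r=c_1(b\kappa)^{-1/2}$ with a small constant $c_1$. Then $r$ is large and $hr$ is small. Define

$$\Psi(x)=\int_{x+(-\frac12,\frac12)^2}F\;-\;\frac zb\cdot\big(x-(\tfrac12,\tfrac12)\big),$$

so that $\bar F_j\in\Psi(x_j)+\mathbb Z/b$.

On the ball of radius $2r$ about $x_0$ we have $|\nabla\Psi|\le C\kappa r$. There, $\nabla^2\Psi$ is close to a constant matrix with an eigenvalue of modulus at least $c\kappa$. So the oscillation of $\Psi$ on the ball of radius $r$ lies between $c/b$ and $1/(4b)$. Consequently there is a square of side at least $cr$, inside the larger ball, on which $\Psi$ has distance at least $c/b$ from $\frac12+\mathbb Z/b$.

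Adding a bump of sufficiently small height $c/b$ on this square changes no rounded block mean. Its second derivatives are at most $\beta h^2/q$. The $\ell^1$ norm of its block means is at least $c/(\kappa b^2)$, and their squared $\ell^2$ norm is at least $c/(\kappa b^3)$.

Let $\lambda_\nu=\int_{(0,1)^2}x\,a_\nu(x)\,dx$. With or without the bump, the coefficients with $\nu\ne0$ on this square equal $\lambda_\nu\cdot z/b+O(\kappa r)$. If $c_1$ is small, the file is therefore unchanged provided that $z/b$ is *admissible*, meaning

$$\operatorname{dist}\big(\lambda_\nu\cdot z/b,\ \omega_\nu(\mathbb Z+\tfrac12)\big)\ge(\kappa/b)^{1/2}\quad\text{for all }\nu\ne0.$$

*Case 3.* The slope $0/1$ is admissible. Its bump gives $\|\Pi g\|_2^2\ge cq^2n^{-2}\kappa^{-1}\ge cq^3$.

In the other cases, $\rho=h/q\ge1/C_1$ is comparable to $\kappa n$, and $\nabla F(nO)$ contains a square $\Sigma$ of side $c\rho$. The fractions in $\Sigma$ that are not admissible lie within $C(\kappa/b)^{1/2}$ of $O(\rho)$ lines.

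*Case 1.* Let $b_0\le b\le\kappa^{-1/3}$, and let $X=c\rho b$ be the side of $b\Sigma$. Among the at least $(X-1)^2$ integer vectors $z\in b\Sigma$, the number that share a prime factor with $b$ is at most

$$\sum_{p\mid b}(X/p+1)^2\le X^2/2+O(X\log b).$$

Only $O(\rho X)=O(X^2/b)$ of them are not admissible. For large $b_0$, at least $X^2/4$ reduced admissible fractions remain.

Distinct reduced fractions with denominators $b\le b'$ differ by at least $1/(bb')$. Their preimages under $\nabla F$ thus have distance at least $c/(\kappa bb')$. This exceeds $4c_1(b\kappa)^{-1/2}$ because $b^{1/2}b'\le\kappa^{-1/2}$ and $c_1$ is small. So the bumps are disjoint, and their sum satisfies

$$\|\Pi g\|_2^2\ge c\frac{q^2}{n^2}\sum_{b_0\le b\le\kappa^{-1/3}}\frac{\rho^2b^2}{\kappa b^3}\ge cq^2\kappa\log(1/\kappa).$$

*Case 2.* Let $B=\kappa^{-1/2}$. By Dirichlet's theorem, every slope lies within $2b^{-1}B^{-1/2}$ of a fraction $z/b$ with $b\le B$. The denominators $b\le c_2B$ account for a proportion $O(c_2)$ of $\Sigma$. For small $c_2$, a fixed proportion of $\Sigma$ therefore lies within $CB^{-3/2}$ of admissible fractions in $\Sigma$ with $c_2B\le b\le B$.

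For these fractions, $\kappa r$ is comparable to $B^{-3/2}$. A maximal $C'B^{-3/2}$-separated family of them, with $C'$ large, gives at least $c\rho^2B^3$ disjoint bumps. Each has $\ell^1$ norm at least $c$. Hence

$$\|\Pi g\|_1\ge cqn^{-2}\rho^2B^3\ge cq\kappa^{1/2}.\qquad\square$$

**Remark 4.1.** For small $\beta$, the constants in Theorems 4.1 and 4.2 can be taken the same for $f$ and $f+g$, because the bi-Lipschitz bounds persist. The upper and lower bounds thus refer to the same class of images. If $q$ is bounded below by a fixed power of $h$ with exponent less than $2$, and $q\le C_1h$, then $\log(q/h^2)$ and $\log(1/q)$ are comparable. In this range Theorem 4.1 is optimal up to a constant.

### 4.4 Standard and TV-based decompression

Standard decompression returns the rounded coefficients. TV-based decompression minimizes $\mathrm{TV}$ over $U_D$. By (11), both have error $O(q)$, and we show that this order is attained.

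**Theorem 4.4.** *Let $f$ be non-degenerate. There are $c,C>0$ such that $\|\Pi(u-f)\|_1\ge cq$, and hence $\|\Pi(u-f)\|_2^2\ge c^2q^2$, in both of the following cases.*

1. *$u$ is the standard decompression and $Ch^2\le q\le c$.*
2. *$u$ is any TV solution, $C_1h\le q\le c$ with $C_1$ chosen large enough, and at some point outside $\Gamma$ the gradient of $f$ and the curvature of its level line are non-zero.*

*Proof.* 1. Let $O$ be as in the previous proof, $t=\lceil q/h\rceil$ and $j'=j+(t,0)$. For $x\in B_j\subset nO$,

$$\bar F_{j'}-\bar F_j=t\,\partial_1F(x)+O(\kappa+q).$$

Since $th/q\ge1$ and $\nabla f$ is bi-Lipschitz, the set of $x\in nO$ with $\operatorname{dist}(t\partial_1F(x),\mathbb Z)\le4\beta$ has area at most $C\beta n^2$. Fix $\beta$ small, and let $\kappa+q$ be small compared with $\beta$. Then for at least half of these blocks, $\bar F_{j'}-\bar F_j$ has distance at least $3\beta$ from $\mathbb Z$. For each such $j$, one of the two rounding errors is at least $\beta$.

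2. We work on $(0,1)^2$ and put $d=u-f$, so that $\mathrm{TV}(d)\le2\mathrm{TV}(f)$. Choose a small ball off $\Gamma$ on whose closure $v=\nabla f/|\nabla f|$ is $C^1$ and $\operatorname{div}v\ne0$. Take smooth functions $\eta$ and $\psi\not\equiv0$, compactly supported in this ball, with $0\le\eta\le1$, $|\psi|\le1$, $\eta=1$ near $\operatorname{supp}\psi$, and $\psi\operatorname{div}v\ge0$.

Let $\phi\not\equiv0$ be smooth and $1$-periodic, supported in $[-\frac18,\frac18]+\mathbb Z$, with $0\le\phi\le\frac18$ and $|\phi'|\le\frac12$. Put $g=q\,\psi\,\phi(f/q)$.

The image $f+g$ has the same file as $f$ if $C_1$ is large. Indeed, on a block where $g\not\equiv0$, the values of $f$ and $f+g$ lie within $3q/8$ of one point of $q\mathbb Z$. The other coefficients round to zero, because $|\nabla(f+g)|\le C$.

Since $\nabla(f+g)=(1+\psi\phi')\nabla f+q\phi\nabla\psi$, we have $|\nabla(f+g)|\le|\nabla f|+v\cdot\nabla g+Cq^2$. By the coarea formula and the Riemann–Lebesgue lemma,

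$$q^{-1}\int g\operatorname{div}v\ \to\ \int_0^1\phi\cdot\int\psi\operatorname{div}v>0\quad\text{as }q\to0.$$

Hence, for small $q$,

$$\int\eta|\nabla(f+g)|\le\int\eta|\nabla f|-cq.\tag{13}$$

Let $\eta_h$ be constant on each block and equal to $\eta$ at its center. By convexity, the image

$$(1-\eta_h)u+\eta_h(f+g)=(1-\eta)u+\eta(f+g)+(\eta-\eta_h)d$$

satisfies the constraints. The trace inequality on each block gives $\mathrm{TV}((\eta-\eta_h)d)\le C(\|d\|_1+h\,\mathrm{TV}(d))$. Minimality of $u$ and (13) therefore imply

$$\int\eta\,|Du|\le\int\eta|\nabla f|-cq+C\|d\|_1+Ch.$$

On the other hand,

$$\int\eta\,|Du|\ge-\int u\operatorname{div}(\eta v)\ge\int\eta|\nabla f|-C\|d\|_1.$$

Thus $\|d\|_1\ge cq-Ch$. By the Poincaré inequality, $d$ differs from its block means by at most $Ch$ in $L^1$. The claim follows if $C_1$ is large. □

## 5 Conclusion

Under a margin condition, TGV-based decompression of any order $k\ge2$ recovers a piecewise smooth image, away from a thin strip around its edges, as accurately as the constraints permit, up to a constant. For non-degenerate images this gives error rates that are optimal among all decoders, up to at most a logarithm, in the ranges of Theorem 4.3. In the setting of Theorem 4.4, TV does not improve on the order of standard decompression, so the higher order in the model of [6] is necessary for the gain.

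Some questions remain open. For the exact model with $q$ much smaller than $h$, we obtain the optimal mean absolute error up to a logarithm, but not the optimal mean squared error. For $q$ much larger than $h$, the bounds differ by a logarithm. Color, and noise or rounding applied to the image before compression, are not treated.
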